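# A sum of squares proof of optimal partial noncentering for the AR(1) plus noise model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan (2023) determined how the latent states of a first-order autoregression observed with noise should be recentered and rescaled to make the EM algorithm converge fastest. In this article, we give a short proof of that result. The missing information is the Fisher information of a normal distribution, so one differentiation of the smoothed mean and covariance expresses it as a sum of squares. The optimal working parameters can be read off this sum, which also shows that the optimum is global and unique. The proof needs no expansion of the EM objective function, no likelihood equation and no Hessian in the working parameters. We then recover the accompanying large-sample theorems without inverting a tridiagonal matrix, and turn an approximation to the optimal rate into a limit in probability.

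## 1. Introduction

A statistical model can be completed with latent variables in many ways. The choice does not affect the likelihood, but it determines the speed of the EM algorithm, whose rate of convergence is the fraction of missing information (Dempster, Laird and Rubin, 1977). Meng and van Dyk (1997, 1998) made this an optimization problem by indexing a family of augmentations with *working parameters*. A parallel literature studies centering, noncentering and partial noncentering for the Gibbs sampler (Pitt and Shephard, 1999; Papaspiliopoulos, Roberts and Sköld, 2003, 2007). Tan (2023) solved the optimization problem for a state space model in which both location and scale are partially noncentered, and built EM and Markov chain Monte Carlo algorithms on the solution.

### 1.1 Model and data augmentation scheme

Let $n\ge2$, $|\phi|<1$ and $\sigma_\eta,\sigma_\epsilon>0$. In the AR(1) plus noise model, the states $x\in\mathbb R^n$ and observations $y\in\mathbb R^n$ satisfy

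$$
x\sim \mathrm N(\mu\mathbf 1,\sigma_\eta^2\Lambda^{-1}),\qquad y\mid x\sim \mathrm N(x,\sigma_\epsilon^2I).
$$

The positive definite matrix $\Lambda$ has diagonal $(1,1+\phi^2,\dots,1+\phi^2,1)$, entries $-\phi$ next to the diagonal, and zeros elsewhere. We write $\gamma=\sigma_\eta^2/\sigma_\epsilon^2$. Tan's scheme takes as missing data

$$
\alpha=\sigma_\eta^{-a}(x-\mu w),\qquad a\in\mathbb R,\quad w\in\mathbb R^n,
$$

and we put $\bar w=\mathbf 1-w$. The main result of Tan (2023) gives the best working parameters in closed form. Its harder part, Theorem 3, is the joint optimization over $(a,w)$ when $\sigma_\eta^2$ is unknown. Theorem 1 treats unknown $\mu$, and Theorems 2, 4 and 5 describe the two solutions for large $n$. We prove all five and keep their numbering.

### 1.2 Existing derivations

The original proof of Theorem 3 minimizes the augmented information. It expands the expected complete-data log-likelihood, differentiates twice in $\sigma_\eta^2$, and simplifies with the likelihood equation and a list of matrix identities. It then solves coupled stationarity equations in $(a,w)$ and checks that an $(n+1)\times(n+1)$ Hessian is positive definite at the solution. As the objective is quartic in $(a,w)$, this check by itself gives a local minimum. The large-sample theorems use explicit inverses of tridiagonal matrices.

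The closest later work we know of is Wang et al. (2026), which treats time-varying parameter models and also proceeds through the augmented information.

### 1.3 Proposed approach

We compute the missing information instead, directly from the distribution of $\alpha$ given $y$. One part of it comes from the covariance and is a least squares criterion in $a$ alone. The other comes from the mean and can be made zero by choosing $w$. The whole proof of Theorem 3 consists of equations (1)–(3), the elementary Lemma S1, and Section S3.

The tools are classical. The missing information principle is due to Orchard and Woodbury (1972); see also Louis (1982). The Fisher information of a normal family is standard (e.g. Mardia and Marshall, 1984), as is the Toeplitz comparison used for large $n$ (e.g. Gray, 2006). Making the conditional distribution of the latent variables insensitive to the parameter is the idea behind partial noncentering in Papaspiliopoulos, Roberts and Sköld (2003, 2007). For the location parameter, an earlier arXiv version of Tan's article already argues through the missing information, so we claim no novelty for the proof of Theorem 1. Our contribution is the decomposition for the scale parameter and the shorter large-sample arguments.

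## 2. Missing information in the partially noncentered model

By normal conjugacy, $x\mid y\sim\mathrm N(\mu\mathbf 1+m,V)$, where

$$
V=(\sigma_\epsilon^{-2}I+\sigma_\eta^{-2}\Lambda)^{-1},\qquad m=V(y-\mu\mathbf 1)/\sigma_\epsilon^2. \tag{1}
$$

These are $V_0$ and $\mathbf m_{0\mathbf 1}$ in Tan (2023). It follows that

$$
\alpha\mid y\sim\mathrm N(\xi,C),\qquad \xi=\sigma_\eta^{-a}(m+\mu\bar w),\qquad C=\sigma_\eta^{-2a}V. \tag{2}
$$

Define the shrinkage matrix

$$
B=\sigma_\eta^{-2}V\Lambda=I-V/\sigma_\epsilon^2 .
$$

If $\lambda_1\le\dots\le\lambda_n$ are the eigenvalues of $\Lambda$, those of $B$ are $b_j=\lambda_j/(\lambda_j+\gamma)\in(0,1)$.

Let $\theta$ be the single unknown parameter and $\theta^*$ an interior maximizer of the likelihood. The rate of convergence of EM is $r=1-I_{\rm obs}/I_{\rm aug}$, where

$$
I_{\rm obs}=-\partial_\theta^2\log p(y\mid\theta),\qquad I_{\rm aug}=-\mathrm E\{\partial_\theta^2\log p(y,\alpha\mid\theta)\mid y,\theta\}
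$$

are evaluated at $\theta^*$, with $(a,w)$ held fixed in the differentiation. Smaller $r$ means faster convergence. The factorization $p(y,\alpha\mid\theta)=p(y\mid\theta)\,p(\alpha\mid y,\theta)$ gives

$$
I_{\rm aug}=I_{\rm obs}+I_{\rm mis},\qquad r=\frac{I_{\rm mis}}{I_{\rm obs}+I_{\rm mis}}, \tag{3}
$$

where $I_{\rm mis}$ is the Fisher information about $\theta$ in the normal family (2). Since $I_{\rm obs}$ is nonnegative and does not involve $(a,w)$, it suffices to minimize $I_{\rm mis}$. Proofs of the results below are in the Supplement that follows the references.

### 2.1 Unknown location parameter

First let $\theta=\mu$. Define

$$
\rho(w)=V^{-1}w-\sigma_\eta^{-2}\Lambda\mathbf 1,\qquad \tau(w)=\sigma_\epsilon^{-2}w^Tw+\sigma_\eta^{-2}\bar w^T\Lambda\bar w .
$$

**Theorem 1.** *For every $a$, the rate is $r=\rho(w)^TV\rho(w)/\tau(w)$. It is zero exactly when $w=B\mathbf 1$.*

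At this value of $w$, the distribution (2) does not depend on $\mu$. Little is lost in a long series by giving all states the same weight.

**Theorem 2.** *Among vectors $w=\omega\mathbf 1$, the rate is minimized at $\omega^{\rm opt}=1/(1+u)$, where $u=n\gamma/(\mathbf 1^T\Lambda\mathbf 1)$. As $n\to\infty$, $\omega^{\rm opt}\to1/(1+u^*)$ with $u^*=\gamma/(1-\phi)^2$, and the minimal rate tends to zero. For every $n$, this rate is at most $2\phi^2/\{n(1-\phi)^2\}$.*

The last bound, which is uniform in $\gamma$, is an addition to the original statement.

### 2.2 Unknown scale parameter

Now let $\theta=\sigma_\eta^2$, and evaluate $V$, $m$ and $B$ at $\theta^*$. Write $\|v\|_{V^{-1}}^2=v^TV^{-1}v$.

**Theorem 3.** *For all $(a,w)$,*

$$
\sigma_\eta^4\,I_{\rm mis}=\Big\|Bm-\frac a2(m+\mu\bar w)\Big\|_{V^{-1}}^2+\frac12\sum_{j=1}^n(b_j-a)^2. \tag{4}
$$

*If $\mu\ne0$, the rate attains its global minimum over $\mathbb R\times\mathbb R^n$ at*

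$$
a^{\rm opt}=\frac{\operatorname{tr}B}{n}=1-\frac{\operatorname{tr}V}{n\sigma_\epsilon^2},\qquad
\bar w^{\rm opt}=\frac1\mu\Big(\frac{2V\Lambda}{a^{\rm opt}\sigma_\eta^2}-I\Big)m. \tag{5}
$$

*The minimizer is unique if $I_{\rm obs}>0$.*

The best exponent is thus the mean of the shrinkage factors $b_j$, and the information that remains missing is proportional to their variance. Each $b_j$ lies in $(0,1)$, depends only on $(\phi,\gamma)$ and decreases strictly in $\gamma$. The same is therefore true of $a^{\rm opt}$, which is Corollary 3 of Tan (2023).

To describe long series, put

$$
A=1+\phi^2+\gamma,\qquad D=\sqrt{A^2-4\phi^2}=\sqrt{\{(1-\phi)^2+\gamma\}\{(1+\phi)^2+\gamma\}} .
$$

**Theorem 4.** *For fixed $\phi$ and $\gamma$, $a^{\rm opt}\to1-\gamma/D$ as $n\to\infty$.*

**Theorem 5.** *Let $y$ be generated from the model with fixed parameters and $\mu\neq0$. With probability tending to one, the likelihood has a maximizer $\theta^*>0$. The optimal rate at $\theta^*$ converges in probability to*

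$$
r_\infty=\frac{A-D}{2A-D}<\frac12,
$$

*where $A$ and $D$ are evaluated at the true parameters. The limit increases with $|\phi|$ and, for $\phi\ne0$, decreases with $\gamma$.*

For $\phi\ne0$, dividing through by $|\phi|$ gives Tan's expression $(c-\kappa_0)/(2c-\kappa_0)$, with $c=A/|\phi|$ and $\kappa_0=\sqrt{c^2-4}$. It was stated there as an approximation, obtained by replacing a quadratic form with its mean. Theorem 5 also accounts for the randomness of $\theta^*$.

## 3. Extensions

### 3.1 Posterior modes

Suppose $\theta$ has a smooth prior and $\theta^*$ is a nondegenerate interior posterior mode. Then (3) holds with $I_{\rm obs}$ replaced by the negative second derivative of the log posterior, which is again free of $(a,w)$. The prior does not enter (2), and the proof of (4) is valid at every value of $\theta$. Hence the optimal working parameters are given by the same formulas, evaluated at the mode. This explains an invariance that Tan (2023) verifies by a separate calculation.

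### 3.2 Multivariate and heteroscedastic observations

Suppose $y\mid x\sim\mathrm N(Zx,H)$, where $Z$ and the positive definite matrix $H$ are known, and suppose $I_{\rm obs}>0$. Then (2) holds with

$$
V=(Z^TH^{-1}Z+\sigma_\eta^{-2}\Lambda)^{-1},\qquad m=VZ^TH^{-1}(y-\mu Z\mathbf 1).
$$

The matrix $B=\sigma_\eta^{-2}V\Lambda=I-VZ^TH^{-1}Z$ is similar to $\sigma_\eta^{-2}V^{1/2}\Lambda V^{1/2}$, so its eigenvalues are positive. The computations of $I_{\rm mis}$ in Sections S2 and S3 use neither the symmetry of $B$ nor the form of $\Lambda$. Thus $w=B\mathbf 1$ is still optimal for location, and (5) is still optimal for scale, with $a^{\rm opt}=\operatorname{tr}(B)/n$. Taking $Z=I$ and $H$ diagonal gives the working parameters in Tan's samplers for stochastic volatility and duration models.

## 4. Conclusion

The missing information measures how fast the conditional distribution of the latent states moves with the parameter. A location parameter moves only its mean, and recentering cancels this motion. A scale parameter also changes the log variance in each eigendirection of $\Lambda$, at speed $b_j$. A single exponent $a$ subtracts the same amount from all these speeds, so the best choice is their average. The variance of the $b_j$ is what keeps the optimal rate above zero when $\phi\neq0$.

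---

# Supplement

## S1. Information in a normal family

We include the proof of the following standard formula. A dot denotes differentiation with respect to a scalar parameter.

**Lemma S1.** *The Fisher information of a smooth family $\mathrm N(\xi,C)$, with $C$ positive definite, is*

$$
\dot\xi^TC^{-1}\dot\xi+\tfrac12\operatorname{tr}\{(\dot CC^{-1})^2\}.
$$

*Proof.* The information is the variance of the score. For $\alpha\sim\mathrm N(\xi,C)$, put $g=C^{-1/2}(\alpha-\xi)\sim\mathrm N(0,I)$, $h=C^{-1/2}\dot\xi$ and $G=C^{-1/2}\dot CC^{-1/2}$. In an orthonormal eigenbasis of $G$, with eigenvalues $d_j$, the score is

$$
h^Tg+\tfrac12(g^TGg-\operatorname{tr}G)=\sum_jh_jg_j+\tfrac12\sum_jd_j(g_j^2-1).
$$

The $2n$ variables $g_j$ and $g_j^2-1$ are uncorrelated, with variances $1$ and $2$ respectively. The variance is therefore $h^Th+\frac12\operatorname{tr}G^2$. ∎

## S2. Unknown location parameter

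*Proof of Theorem 1.* Differentiate (2) in $\mu$. Then $\dot C=0$ and $\dot m=-(I-B)\mathbf 1$, so

$$
\dot\xi=\sigma_\eta^{-a}(B\mathbf 1-w)=-\sigma_\eta^{-a}V\rho(w).
$$

Lemma S1 gives $I_{\rm mis}=\rho(w)^TV\rho(w)$, which vanishes exactly when $w=B\mathbf 1$. Up to terms free of $\mu$,

$$
-2\log p(y,\alpha\mid\mu)=\sigma_\epsilon^{-2}\|y-\sigma_\eta^a\alpha-\mu w\|^2+\sigma_\eta^{-2}(\sigma_\eta^a\alpha-\mu\bar w)^T\Lambda(\sigma_\eta^a\alpha-\mu\bar w).
$$

The coefficient of $\mu^2$ is $\tau(w)>0$, so $I_{\rm aug}=\tau(w)$. ∎

*Proof of Theorem 2.* The rate is increasing in

$$
I_{\rm aug}=\tau(\omega\mathbf 1)=n\sigma_\epsilon^{-2}\{\omega^2+(1-\omega)^2/u\},
$$

which is least at $\omega=1/(1+u)$. With $e_1,\dots,e_n$ the standard basis,

$$
\Lambda\mathbf 1=(1-\phi)^2\mathbf 1+\phi(1-\phi)(e_1+e_n).
$$

Hence $u\to u^*$. The same identity shows that, at $\omega^*=1/(1+u^*)$,

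$$
\rho(\omega^*\mathbf 1)=\frac{\omega^*}{\sigma_\epsilon^2}\Big\{\mathbf 1-\frac{\Lambda\mathbf 1}{(1-\phi)^2}\Big\}=-\frac{\omega^*\phi}{\sigma_\epsilon^2(1-\phi)}(e_1+e_n).
$$

Since $V\preceq\sigma_\epsilon^2I$ and $\tau(\omega^*\mathbf 1)\ge n\omega^{*2}/\sigma_\epsilon^2$, Theorem 1 bounds the rate at $\omega^*$ by $2\phi^2/\{n(1-\phi)^2\}$. The rate at $\omega^{\rm opt}$ is no larger. ∎

## S3. Unknown scale parameter

*Proof of Theorem 3.* Differentiate in $\nu=\log\sigma_\eta^2$. The information about $\nu$ is $\sigma_\eta^4$ times that about $\sigma_\eta^2$. From (1), $\dot V=V(\sigma_\eta^{-2}\Lambda)V=BV$, and so $\dot m=Bm$. Then (2) gives

$$
\dot\xi=\sigma_\eta^{-a}\Big\{Bm-\frac a2(m+\mu\bar w)\Big\},\qquad \dot CC^{-1}=B-aI .
$$

Substituting in Lemma S1 yields (4).

The second term of (4) does not involve $w$, and its unique minimizer is the mean $a=n^{-1}\sum_jb_j>0$. At this $a$, since $a\mu\ne0$, the nonnegative first term vanishes for exactly one $w$, given by $\mu\bar w=(2B/a-I)m$. Thus (5) is the unique global minimizer of $I_{\rm mis}$. By (3) it minimizes $r$, uniquely so if $I_{\rm obs}>0$. ∎

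*Remark.* The ratio (3) is never $0/0$. If $I_{\rm mis}=0$, all the $b_j$ are equal, so $\phi=0$. The $y_t$ are then independent $\mathrm N(\mu,\sigma_\epsilon^2+\sigma_\eta^2)$, and $I_{\rm obs}=n/\{2(\sigma_\epsilon^2+\sigma_\eta^2)^2\}>0$ at an interior maximizer.

## S4. Large-sample limits for the scale parameter

Let $K=I-B=\gamma(\gamma I+\Lambda)^{-1}$, with eigenvalues $k_j=\gamma/(\lambda_j+\gamma)$, and let $M_p=n^{-1}\sum_jk_j^p$. Both remaining theorems use the limits of $M_1$ and $M_2$.

**Lemma S2.** *For fixed $\phi$ and $\gamma$, $M_1\to\gamma/D$ and $M_2\to\gamma^2A/D^3$.*

*Proof.* The matrix $T=\Lambda+\phi^2(e_1e_1^T+e_ne_n^T)$ is tridiagonal Toeplitz. For $s_j=j\pi/(n+1)$, $j=1,\dots,n$, it has the eigenvector $(\sin ts_j)_{t=1}^n$ with eigenvalue $1+\phi^2-2\phi\cos s_j$. Put $L=\gamma(\gamma I+T)^{-1}$. The symmetric matrices

$$
K-L=\gamma^{-1}K(T-\Lambda)L,\qquad K^2-L^2=(K-L)K+L(K-L)
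$$

have rank at most four. Their eigenvalues lie in $[-1,1]$, because $0\preceq K,L\preceq I$. Hence, for $p=1,2$,

$$
M_p=\frac1n\sum_{j=1}^n\frac{\gamma^p}{(A-2\phi\cos s_j)^p}+O(1/n)\longrightarrow\frac{\gamma^p}\pi\int_0^\pi\frac{ds}{(A-2\phi\cos s)^p}.
$$

The elementary integral $\pi^{-1}\int_0^\pi(A-2\phi\cos s)^{-1}ds=1/D$ gives the first limit. Differentiating it in $A$ gives the second. ∎

*Proof of Theorem 4.* Apply Lemma S2 to $a^{\rm opt}=1-M_1$. ∎

*Proof of Theorem 5.* We first write the optimal rate in eigencoordinates. The covariance of $y$ has the eigenvectors of $\Lambda$ and eigenvalues $\sigma_\epsilon^2(\lambda_j+\gamma)/\lambda_j$. Let $z_j$ be the coordinates of $y-\mu\mathbf 1$ in this basis, divided by the square roots of these eigenvalues. Up to a constant, the log-likelihood is

$$
\ell=-\tfrac12\sum_j\{\log(\lambda_j+\gamma)+z_j^2\}.
$$

Using $\partial_\nu k_j=k_j(1-k_j)$ and $\partial_\nu z_j^2=-k_jz_j^2$, we find

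$$
2\dot\ell=\sum_jk_j(z_j^2-1),\qquad -2\ddot\ell=\sum_jk_j^2(2z_j^2-1)-2\dot\ell. \tag{S1}
$$

Put $N=n^{-1}\sum_jk_j^2z_j^2$. At $\theta^*$ we have $\dot\ell=0$, so $2\sigma_\eta^4I_{\rm obs}=n(2N-M_2)$. By (4), the minimum of $2\sigma_\eta^4I_{\rm mis}$ is $n(M_2-M_1^2)$. The optimal rate is therefore

$$
r=\frac{M_2-M_1^2}{2N-M_1^2},\qquad\text{evaluated at }\gamma^*=\theta^*/\sigma_\epsilon^2. \tag{S2}
$$

Next we show that $\gamma^*$ exists and converges to the true value $\gamma_0$. We have $z_j^2=\zeta_j^2(\lambda_j+\gamma_0)/(\lambda_j+\gamma)$, where the $\zeta_j$ are independent standard normals. By (S1), $\dot\ell$ has the sign of

$$
\gamma_0-\gamma+\sum_jq_jX_j,\qquad X_j=(\lambda_j+\gamma_0)(\zeta_j^2-1),
$$

where the weights $q_j\propto(\lambda_j+\gamma)^{-2}$ sum to one. These weights are nonincreasing in $j$, and $q_1\le(\lambda_n/\lambda_1)^2q_n\le(\lambda_n/\lambda_1)^2/n$. Summation by parts gives, for all $\gamma>0$ simultaneously,

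$$
\Big|\sum_jq_jX_j\Big|\le\delta_n:=\frac{\lambda_n^2}{n\lambda_1^2}\max_{i\le n}\Big|\sum_{j\le i}X_j\Big| .
$$

Gershgorin's theorem places every $\lambda_j$ in $[(1-|\phi|)^2,(1+|\phi|)^2]$. The $X_j$ are thus independent and centered with bounded variances, and Kolmogorov's maximal inequality gives $\delta_n=O_P(n^{-1/2})$. When $\delta_n<\gamma_0$, the likelihood increases for $\gamma<\gamma_0-\delta_n$ and decreases for $\gamma>\gamma_0+\delta_n$. A maximizer then exists, and every maximizer satisfies $|\gamma^*-\gamma_0|\le\delta_n$.

Replacing $\gamma_0$ by $\gamma^*$ multiplies each $k_j$ and each $z_j^2$ by a factor between $\gamma^*/\gamma_0$ and its reciprocal. It therefore changes $M_1$, $M_2$ and $N$ by factors $1+o_P(1)$. At $\gamma_0$, the variable $N$ has mean $M_2$ and variance at most $2/n$. By (S2) and Lemma S2,

$$
r\ \xrightarrow{\ P\ }\ \frac{A/D^3-1/D^2}{2A/D^3-1/D^2}=\frac{A-D}{2A-D}.
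$$

Finally, $r_\infty=1-(2-\sqrt{1-\beta^2})^{-1}$, where $\beta=2|\phi|/(1+\phi^2+\gamma)\in[0,1)$. This expression is less than $1/2$ and increasing in $\beta$. In turn, $\beta$ increases with $|\phi|$ on $[0,1)$ and, for $\phi\ne0$, decreases with $\gamma$. ∎
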